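# The Sequencing Depth Needed to Estimate Linear Causal Effects of T Cell Receptors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weinstein, Wood and Blei identify the effect of adding a T cell receptor to a patient's repertoire, using the pre-selection repertoire as an instrument. Their theorem takes infinitely many reads from each patient. We determine what can be learned from $m$ reads. We assume known pre-selection repertoires and a bounded outcome whose mean is linear in fixed, nondegenerate sequence features, plus an arbitrary confounding term. In place of positivity, we impose a rank condition, with a small fixed constant, on pairs of pre-selection repertoires within Hilbert projective distance $\Delta$. The worst-case width of the identified set then has exact order $m^{3/2}\tanh^{2m}(\Delta/8)$. With $n$ patients, the minimax error has the order of this width plus $n^{-1/2}$ when $\Delta$ is below an explicit threshold $\Delta_c\approx6.63$. Above the threshold that formula is false, and estimation requires strictly more reads than identification. For every fixed $\Delta$, order $\log n$ reads per patient are necessary and sufficient for root-$n$ estimation.

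---

A patient's T cell receptors (TCRs) are generated by V(D)J recombination and then reshaped by selection. Confounders such as past infections act through selection. Weinstein, Wood and Blei (2024), henceforth WWB, turn this into a causal identification result. Dividing the mature repertoire by the pre-selection repertoire recovers the patient's fitness function, and adjusting for fitness removes confounding.

Sequencing, however, returns only a finite sample of the mature repertoire. Fitness has one coordinate for every possible receptor, and most receptors never appear in the sample. How much of the identification result survives when the adjustment variable cannot be recovered?

We answer this question when the outcome is linear in the repertoire, as it is in WWB's estimator. The answer comes from a symmetry of the selection equation. Exchanging two pre-selection repertoires, with fitness held fixed, replaces a certain normalizing constant $s$ by $1/s$. Finitely many reads give unbiased access to polynomials in $s$. So the confounding that remains depends on how nearly a polynomial in $s$ can equal a polynomial in $1/s$.

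**Contribution.** Under the assumptions of Section 1.1, we find the worst-case width of the identified set at every depth, up to constant factors (Theorem 1). The lower bound is an example in which a TCR has a nonzero effect, yet the outcome is independent of everything else observed. The matching upper bound needs neither positivity nor a model of fitness, and its constants do not depend on the number of sequences. We then locate the threshold in $\Delta$ beyond which sampling variance forces deeper sequencing (Theorem 2).

**Related Work.** WWB apply the collapsing technique of Weinstein and Blei (2024), which sends the number of subunits to infinity. Later work on hierarchical causal models also identifies effects by collapsing (Li et al., 2025; Aiad et al., 2026). WWB name finite-sample bias as a direction for future work. We know of no earlier rate or lower bound in sequencing depth for their model.

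Discrete instruments can identify rich effects when the treatment is observed exactly (Torgovitsky, 2015; D'Haultfœuille and Février, 2015). Our rank condition is in the spirit of Caetano and Escanciano (2021), who use first-stage heterogeneity in observed controls. Here both the treatment and that heterogeneity are latent.

The closest finite-depth results concern panel data. Chernozhukov et al. (2013) and Davezies et al. (2021) show that identified sets for average effects can shrink exponentially with panel length, the latter through moment problems and polynomial approximation. Our estimating equation is an approximate form of functional differencing (Bonhomme, 2012; Dhaene and Weidner, 2023). Direct polynomial approximation of the normalizer $1/s$ would give error $\tanh^m(\Delta/4)$ here, which is not optimal. At $\Delta=2$ it gains a factor of $0.46$ per read, while the optimal factor is $0.06$.

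We also borrow two general methods. One is unbiased estimation of an approximating polynomial (Wu and Yang, 2016). The other is the use of duality and complex analysis to construct two-point lower bounds (Polyanskiy et al., 2017; Polyanskiy and Wu, 2019).

## 1 Learning TCR Effects from Finitely Many Reads

### 1.1 A Causal Model of Reads and Outcomes

Let $\mathcal X$ be a finite or countable set of sequences, and write $\langle g,q\rangle=\sum_a g(a)q(a)$. Fix features $h:\mathcal X\to\mathbb R^d$ with $\|h\|\le1$. We assume they are *nondegenerate*: $h$ takes at least four values, and $e^\top h$ is nonconstant for every $e\ne0$.

**Definition 1 (Linear repertoire IV model).** Patients are i.i.d., with the following variables.

- *Confounder and fitness.* The confounder $u$ and the fitness function $r>0$ have an arbitrary joint law.
- *Pre-selection repertoire.* The strictly positive distribution $z$ is independent of $(u,r)$, and $\langle r,z\rangle<\infty$.
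- *Mature repertoire.* Selection produces $q=\mathrm f(z,r)=rz/\langle r,z\rangle$.
- *Outcome.* The outcome $y\sim \mathrm p(y\mid q,u)$ lies in $[-1,1]$. Its mean is $\gamma^\top\langle h,q\rangle+\alpha(u)$, where $\|\gamma\|\le1$ and the function $\alpha$ is unknown.
- *Reads.* Given the other variables, $a_1,\dots,a_m$ are i.i.d. from $q$.

We observe $(z,a_{1:m},y)$.

The intervention replaces $q$ by $(1-\epsilon)q+\epsilon\delta_{a_\star}$ for a fixed sequence $a_\star$. Its average effect is
$$\mathrm{ATE}=\epsilon\,\gamma^\top\big(h(a_\star)-\mathbb E\,h(a_1)\big).$$

We compare pre-selection repertoires in Hilbert's projective distance,
$$d_H(z,z')=\log\frac{\sup_a z'(a)/z(a)}{\inf_a z'(a)/z(a)}.$$
For example, multiplying the odds of using one group of sequences by $e^\Delta$ moves a repertoire by distance $\Delta$.

**Assumption 1 (Relevance at distance $\Delta$).** Let $z'$ be an independent copy of $z$, and set
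$$D=\big\langle h,\ \mathrm f(z',r)-\mathrm f(z,r)\big\rangle\,\mathbb 1\{d_H(z,z')\le\Delta\}.$$
Then $\mathbb E[DD^\top]\succeq\lambda\,\mathrm{Id}$.

The instrument may take as few as two values. Let $\mathcal M$ be the class of models satisfying Definition 1 and Assumption 1. Throughout, $\Delta>0$ and $0<\lambda\le\lambda_0$ are fixed, where $\lambda_0=\lambda_0(h,a_\star,\Delta)>0$ is specified in Appendix B.2.

Constants never depend on $n$, $m$ or $\epsilon$. In upper bounds they depend only on $\Delta$ and $\lambda$. In lower bounds they may also depend on $h$ and $a_\star$.

### 1.2 Identifying Effects at Finite Depth

Let $W_m$ be the supremum of the difference in ATE between two models in $\mathcal M$ with the same law of $(z,a_{1:m},y)$. This is the ambiguity that can remain with infinitely many patients. Put
$$\tau=\tanh(\Delta/8),\qquad \rho_m=m^{3/2}\tau^{2m}.$$

**Theorem 1 (Width of the identified set).** *There are constants $c,C>0$ such that, for all $m\ge1$,*
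$$c\,\epsilon\rho_m\le W_m\le C\,\epsilon\rho_m .$$
*The lower bound holds for a single known law of $(z,r)$, not depending on $m$, in which $z$ takes two values.*

The upper bound is proved in Appendix A and the lower bound in Appendix B.

### 1.3 Estimating Effects at Finite Depth

With $n$ patients, define the minimax error and the critical depth constant by
$$R_{n,m}=\inf_{\widehat{\mathrm{ATE}}}\ \sup_{\mathcal M}\ \mathbb E\big|\widehat{\mathrm{ATE}}-\mathrm{ATE}\big|,\qquad c_{\rm est}=\inf\Big\{c>0:\ R_{n,\lceil c\log n\rceil}=O(n^{-1/2})\Big\}.$$
By Theorem 1, the corresponding constant for $W_m=O(n^{-1/2})$ is
$$c_{\rm id}=\frac1{4\log(1/\tau)}.$$
Whether the two constants agree is decided by
$$\Theta(\tau)=\max_{0\le t\le1}F(\tau,t),\qquad F(\tau,t)=\frac{2\tau}{1+\tau^2t^2}\cdot\frac{1+\tau^2-2\tau^2t}{2-(1+\tau^2)t}.$$
The equation $\Theta(\tau)=1$ has a unique root $\tau_c\in(0,1)$ (Lemma 1). Set $\Delta_c=8\operatorname{artanh}\tau_c$. Numerically, $\tau_c\approx0.680$ and $\Delta_c\approx6.63$.

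**Theorem 2 (Minimax error and critical depth).**

1. *If $\Delta<\Delta_c$, then $R_{n,m}\asymp\epsilon(n^{-1/2}+\rho_m)$ uniformly in $n,m\ge1$. In particular, $c_{\rm est}=c_{\rm id}$.*
2. *If $\Delta>\Delta_c$, then $c_{\rm est}>c_{\rm id}$, so the formula in part 1 fails.*
3. *For every $\Delta$, we have $c_{\rm id}\le c_{\rm est}\le e^{\Delta/2}/2$. If $\Delta\ge4\log3$, then also $c_{\rm est}\ge e^{\Delta/2}/242$.*

*For finite $\mathcal X$, the lower bounds persist if $z$ is required to have an everywhere positive density, which is WWB's sufficient condition for positivity.*

Below the threshold, root-$n$ estimation is therefore possible exactly when
$$m\ge c_{\rm id}(\log n+3\log\log n)-O(1).$$
Far above it, the two tasks separate: $c_{\rm id}\sim e^{\Delta/4}/8$, while $c_{\rm est}\asymp e^{\Delta/2}$.

**The estimator.** Put $\kappa=e^{\Delta/2}$ and $I=[1/\kappa,\kappa]$. For patients $i\ne j$ with $d_H(z_i,z_j)\le\Delta$, let $w$ be the multiple of $z_j/z_i$ with $\sup w\cdot\inf w=1$. Then $w$ takes values in $I$. Given a weight function $\psi:I^{m-3}\to\mathbb R$, form
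$$V_{ij}=\tfrac12\big(h(a_{i1})-h(a_{i2})\big)\big(w(a_{i1})-w(a_{i2})\big)\,\psi\big(w(a_{i3}),\dots,w(a_{i,m-1})\big).$$
Set $V_{ij}=0$ for more distant pairs. Let $\hat b$ and $\hat M$ be the averages of $V_{ij}y_i$ and $V_{ij}h(a_{im})^\top$ over all ordered pairs $i\neq j$. Our estimates are
$$\hat\gamma\in\arg\min_{\|\gamma'\|\le1}\|\hat b-\hat M\gamma'\|,\qquad \widehat{\mathrm{ATE}}=\epsilon\,\hat\gamma^\top\Big(h(a_\star)-\frac1n\sum_i h(a_{i1})\Big).$$
Appendix A.2 gives two explicit choices of $\psi$. No fitness function is estimated.

## 2 Discussion

For linear effects, we have found how far WWB's infinite-depth limit can be relaxed. No finite depth guarantees identification, but logarithmic depth gives the same rate of estimation as infinite depth.

**Assumptions and limitations.** The lower bounds carry over to larger outcome models, and to data in which $z$ is seen only through its own reads. The upper bounds need $z$ known, the features fixed, and the confounding additive. All results are worst-case statements about designs with at most $m$ reads per patient. In applications $\lambda$ may be very small, and $\Delta$, which is a supremum over sequences, may be large. We have not tested the estimator on data.

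**Future work.** We have not determined the exact value of $c_{\rm est}$ above the threshold, or the rate at $\Delta=\Delta_c$. Allowing for error in the estimated pre-selection repertoire is a natural next step.

## A Details on the Upper Bounds

### A.1 The threshold

Let $\beta=\tanh(\Delta/4)=2\tau/(1+\tau^2)$, so that $\kappa=(1+\beta)/(1-\beta)$. Let $\varphi(\zeta)$ be the inverse Joukowski map from the complement of $I$ to the exterior of the unit disc. It is defined by
$$\zeta=\frac{(1+\beta\varphi)(\varphi+\beta)}{(1-\beta^2)\varphi},\qquad|\varphi|\ge1 .$$
Substitution gives $\varphi(1/\zeta)=-(\varphi+\beta)/(1+\beta\varphi)$ and $\varphi(-1)=-1/\tau$. Define
$$J(\zeta)=\frac{|\zeta-\kappa|+|\zeta-1/\kappa|}{\kappa-1/\kappa}=\frac{|\varphi|+|\varphi|^{-1}}2,\qquad \Phi(\zeta)=|\varphi(\zeta)\varphi(1/\zeta)| .$$
Both functions equal one on $I$.

**Lemma 1.** *The function $\Theta$ is continuous and strictly increasing on $(0,1)$, and it crosses one. Moreover,*
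$$\sup_{|\zeta|\ge1}\frac{\tau^2\Phi(\zeta)}{J(\zeta)}=\sup_{\zeta<-1}\frac{\tau^2\Phi(\zeta)}{J(\zeta)}=\Theta(\tau).$$

*Proof.* The first factor of $F$ is strictly increasing in $\tau$. The derivative of the second factor in $\tau^2$ has numerator $2(1-t)^2\ge0$. Also $\Theta\to0$ as $\tau\to0$, and $\Theta\ge F(\tau,0)=\tau(1+\tau^2)$. This proves the first claim.

The ratio in the second claim equals $2\tau^2|\varphi(1/\zeta)|/(1+|\varphi|^{-2})$. For $|\zeta|\ge1$ we have $J(1/\zeta)\le J(-1)$, and hence $|\varphi(1/\zeta)|\le1/\tau$. So if $|\varphi|\le1/\tau$, the ratio is at most $2\tau/(1+\tau^2)=F(\tau,1)$.

Otherwise, write $|\varphi|=1/(\tau t)$ with $0<t<1$. Since
$$|\varphi(1/\zeta)|^2=1+\frac{(|\varphi|^2-1)(1-\beta^2)}{|1+\beta\varphi|^2},$$
the ratio is largest at $\varphi=-1/(\tau t)$. There $\zeta<-1$, and the ratio equals $F(\tau,t)$. ∎

### A.2 Two weights

Call a bounded function $\psi:I^N\to\mathbb R$ a *weight of accuracy $\delta$* if there is a function $A$ with two properties. First, $\mathbb E\psi(w_{1:N})=A(s)/s$ whenever the inputs are i.i.d. in $I$ with mean $s$. Second,
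$$A(s)\ge\frac1{8\kappa}\quad\text{and}\quad |A(s)-A(1/s)|\le\delta\qquad(s\in I).$$
Both constructions below approximate $s/(1+s)^2$. This function is invariant under $s\mapsto1/s$ and is at least $1/(4\kappa)$ on $I$.

**The series weight.** Take
$$\psi=(1+\kappa)^{-2}\sum_{j=0}^N(j+1)\prod_{l=1}^j\frac{\kappa-w_l}{1+\kappa}.$$
Each factor in the product lies in $[0,1-1/\kappa]$. Hence $0\le\psi\le1$, and $A(s)=s/(1+s)^2+O(N(1-1/\kappa)^N)$. For large $N$, this is a weight of accuracy $Ce^{-N/\kappa}$.

**Lemma 2 (The Chebyshev weight).** *For all large $N$ there is a weight of accuracy $C\rho_N$. If $\Delta<\Delta_c$, it satisfies $\mathbb E\psi^2\le C$ for all i.i.d. inputs in $I$.*

*Proof.* **Construction.** Let $S=\sinh(\Delta/4)$, let $T_N$ be the Chebyshev polynomial, and put
$$T(\zeta)=T_N\Big(1-\frac{\zeta+1/\zeta-2}{2S^2}\Big).$$
Then $|T|\le1$ on $I$. For $0\le\theta\le\pi$,
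$$T(e^{i\theta})=\cosh\big(2N\operatorname{arsinh}(\sin(\theta/2)/S)\big)>0 .$$
The arsinh term has its unique, nondegenerate maximum $\log(1/\tau)$ at $\theta=\pi$. Laplace's method gives
$$Z:=\frac2\pi\int_0^\pi T(e^{i\theta})\sin^2\theta\,d\theta\asymp\frac1{\rho_N},\qquad \frac{T(e^{i\theta})}Z\le CN^{3/2}e^{-cN(\pi-\theta)^2}.\tag{1}$$

The Laurent polynomial $(\zeta-1/\zeta)T(\zeta)/Z$ changes sign under $\zeta\mapsto1/\zeta$. So there is a polynomial $A(\zeta)=\sum_{j=1}^{N+1}A_j\zeta^j$ with
$$A(\zeta)-A(1/\zeta)=(\zeta-1/\zeta)T(\zeta)/Z.\tag{2}$$
The right side is $O(\rho_N)$ on $I$.

Let $\mu$ be the probability measure on $[0,\pi]$ proportional to $T(e^{i\theta})\sin^2\theta\,d\theta$. Taking Fourier coefficients in (2) gives $A_j=\int(\sin j\theta/\sin\theta)\,d\mu$ for all $j\ge1$. Therefore $|A_j|\le j$, and
$$A(s)=\int\frac{s}{1-2s\cos\theta+s^2}\,d\mu(\theta)\ge\frac{s}{(1+s)^2}\qquad(0<s<1).$$
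By continuity and (2), $A\ge1/(8\kappa)$ on all of $I$ for large $N$.

Put $p(\zeta)=A(\zeta)/\zeta$, and let $\psi$ be the symmetric multi-affine polynomial in $N$ variables with $\psi(s,\dots,s)=p(s)$. It is the required weight.

**Growth of $p$.** Now suppose $\Delta<\Delta_c$, so that $\Theta<1$. The maximum principle on the complement of $I$ gives the Bernstein–Walsh bound $|T|\le\Phi^N$. By (1), (2) and Lemma 1,
$$|p(\zeta)|\le|p(1/\zeta)|+CN^{3/2}(\Theta J(\zeta))^N\qquad(|\zeta|\ge1).\tag{3}$$

On the closed unit disc we have two bounds:
$$|p(\zeta)|\le(N+1)^2,\qquad |p(\zeta)|\le C|1+\zeta|^{-4}.\tag{4}$$
The first follows from $|A_j|\le j$. For the second, write $(\zeta+2+1/\zeta)^2A(\zeta)=\sum_{j=-1}^{N+3}k_j\zeta^j$. Its imaginary part on the unit circle is $(2+2\cos\theta)^2\sin\theta\,T(e^{i\theta})/Z$, which is $O(1/N)$ by (1). So $k_j=O(1/N)$ for $j\ge2$. The other three coefficients are $O(1)$, because $|A_j|\le j$. Thus $\sum|k_j|\le C$, which proves (4).

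Together, (3) and (4) show that $|p|\le C$ on a complex neighborhood of $I$ that does not depend on $N$.

**Second moment.** Inputs with mean $s$ have variance at most $\sigma^2=(s-1/\kappa)(\kappa-s)$. Expand $\psi$ in the elementary symmetric polynomials of the centered inputs, which are orthogonal. This gives
$$\mathbb E\psi^2\le\sum_{j=0}^N\Big(\frac{p^{(j)}(s)}{j!}\Big)^2\frac{\sigma^{2j}}{\binom Nj}=\frac{N+1}\pi\int_{\mathbb C}\frac{|p(s+\sigma\omega)|^2}{(1+|\omega|^2)^{N+2}}\,d^2\omega.\tag{5}$$
The equality is the classical integral formula for the Bombieri norm. It follows from the beta integral in polar coordinates.

Cauchy–Schwarz, with weights proportional to $s-1/\kappa$ and $\kappa-s$, gives $J(s+\sigma\omega)^2\le1+|\omega|^2$. For a small fixed $\omega_0$, the region $|\omega|\le\omega_0$ contributes at most $C$ to (5), since $p$ is bounded there. By (3) and (4), the rest contributes at most
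$$CN^4(1+\omega_0^2)^{-N-1}+CN^4\Theta^{2N}\le C.\qquad∎$$

### A.3 Proof of the upper bounds

Use a weight of accuracy $\delta$, with $N=m-3$. Consider a patient with variables $(u,r,z)$, paired with $z'$ at distance at most $\Delta$, and put $s=\langle w,q\rangle$. The selection equation gives $\mathrm f(z',r)=wq/s$. Hence $D=\operatorname{Cov}_q(h,w)/s$, and
$$\mathbb E[V\mid u,r,z,z']=D\,A(s).$$
More distant pairs contribute zero to every expectation below.

Exchanging $z$ and $z'$ preserves the joint law of $(u,r,z,z')$. It acts by
$$w\mapsto 1/w,\qquad s\mapsto1/s,\qquad D\mapsto-D,\qquad\langle h,q\rangle\mapsto\langle h,q\rangle+D.$$
Write $L(s)=A(s)-A(1/s)$, $b=\mathbb E\hat b$ and $M=\mathbb E\hat M$. Averaging over the exchange gives
$$b-M\gamma=\tfrac12\mathbb E[\alpha(u)L(s)D],\qquad M=\tfrac12\mathbb E\big[L(s)D\langle h,q\rangle^\top\big]-\tfrac12\mathbb E\big[A(1/s)DD^\top\big].$$
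We have $|\alpha|\le2$ and $\|D\|\le2$. So $\|b-M\gamma\|\le2\delta$, and the least singular value of $M$ is at least $\lambda/(16\kappa)-\delta$.

Observationally equivalent models share $b$, $M$ and $\mathbb Eh(a_1)$. The Chebyshev weight therefore gives $W_m\le C\epsilon\rho_m$ for large $m$, for every $\Delta$.

Now suppose $\mathbb E\psi^2\le C$. Each ordered pair of patients overlaps at most $4(n-1)$ ordered pairs. So $\mathbb E\|\hat b-b\|^2+\mathbb E\|\hat M-M\|_F^2\le C/n$. The definition of $\hat\gamma$ gives
$$\|M(\hat\gamma-\gamma)\|\le2\|\hat b-\hat M\gamma\|+2\|\hat M-M\|.$$
Thus $R_{n,m}\le C\epsilon(n^{-1/2}+\delta)$ for large $m$. The Chebyshev weight gives the upper bound in Theorem 2(1), and the series weight gives $c_{\rm est}\le\kappa/2$. Bounded $m$ and $n=1$ are covered by $|\mathrm{ATE}|\le2\epsilon$. ∎

## B Details on the Lower Bounds

### B.1 Polynomials in $s$ that are close to polynomials in $1/s$

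Parametrize $I$ by $s=(1+\beta x)/(1-\beta x)$, with $x\in[-1,1]$. Let $\|\cdot\|_1$ be the $L^1$ norm under the arcsine law of $x$.

**Lemma 3.** *Let $A$ and $B$ be polynomials of degree at most $m$. Put $L(s)=A(s)-B(1/s)$ and $X=\sup_{|x|\le1}|d^2A(s(x))/dx^2|$.*

*(a) We have $X\le C\|L\|_1/\rho_m$.*

*Suppose also that $|A(\zeta)|,|B(\zeta)|\le HJ(\zeta)^m$ on $\mathbb C$, and that $m$ is large.*

*(b) If $\Delta>\Delta_c$, then $X\le Cm^{-3/2}e^{-\eta m}(\tau^{-2m}\|L\|_1+H)$ for some $\eta=\eta(\Delta)\in(0,\log(1/\tau))$.*

*(c) If $\kappa\ge9$, then $\sup_I|A-A(0)|\le Cm^2e^{121m/\kappa}\|L\|_1+Cme^{-m/\kappa}H$.*

*Proof.* Substitute $x=(v+1/v)/2$. Then $v\mapsto s$ maps the unit disc conformally onto the complement of $I$ in the Riemann sphere. It sends $\tau,-\tau,0$ to $\infty,0,-1$. Put
$$\Lambda(v)=\frac{\tau^2-v^2}{1-\tau^2v^2},\qquad G(v)=\Lambda(v)^mL(s(v)).$$
Uniqueness of conformal maps up to rotation gives $|\Lambda(v)|=1/\Phi(s(v))$. The function $G$ is analytic on the closed disc, and $|G|=|L|$ on its boundary. By Cauchy's formula,
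$$|G(v)|\le\frac{\|L\|_1}{1-|v|}.\tag{6}$$
Fix $\varrho\in(\tau,1)$ with $|\Lambda|\ge\tau$ on $|v|=\varrho$. Let $\bar G=\max_{|v|\le\varrho}|G|$.

**(a)** As a rational function of $x$, $A(s)$ can have a pole only at $1/\beta$, and $B(1/s)$ only at $-1/\beta$. By the residue theorem, for $x_0\in[-1,1]$,
$$\frac{d^2A}{dx^2}(x_0)=-2\operatorname*{Res}_{x=1/\beta}\frac{L}{(x-x_0)^3}=-\frac1{\pi i}\oint\Lambda(v)^{-m}G(v)k(v)\,dv,$$
where $k(v)=4v(v^2-1)/(1-2x_0v+v^2)^3$. We integrate around the half disc $\{|v|\le\varrho,\ \operatorname{Re}v\ge0\}$.

The arc contributes at most $C\tau^{-m}\bar G$. On the diameter $v=it$, the function
$$\Lambda(it)=\frac{\tau^2+t^2}{1+\tau^2t^2}$$
is even in $t$ and at least $\tau^2e^{ct^2}$. Since $k(0)=0$, the Schwarz lemma gives $|(Gk)(it)+(Gk)(-it)|\le Ct^2\bar G$. Therefore
$$X\le C\bar G\Big(\tau^{-m}+\tau^{-2m}\int_0^\infty t^2e^{-cmt^2}dt\Big)\le \frac{C\bar G}{\rho_m}.\tag{7}$$
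Now apply (6).

**(b)** By Lemma 1, some $\zeta_0<-1$ satisfies $\tau^2\Phi(\zeta_0)>J(\zeta_0)>J(1/\zeta_0)$. So on a small fixed disc around the corresponding point $v_0$, we have $|G|\le2H\tau^{2m}e^{-\eta_0m}$ for some $\eta_0>0$.

Choose $\varrho'\in(\varrho,1)$ so that $\{|v|<\varrho'\}$ contains this disc. There $|G|\le C\|L\|_1$, by (6). Move $v_0$ to the center by a Möbius map, and apply Hadamard's three-circles theorem. For some fixed $\omega\in(0,1)$,
$$\bar G\le C\big(H\tau^{2m}e^{-\eta_0m}\big)^{\omega}\|L\|_1^{1-\omega}\le Ce^{-\omega\eta_0m}\big(\|L\|_1+\tau^{2m}H\big).$$
Insert this in (7), and take $\eta\le\omega\eta_0$ small.

**(c)** Let $\delta=\sup_I|L|$, so that $\delta\le2H$. On $|v|=1-1/m$ we have $|\Lambda|^{-m}\le C$. Then (6), and the maximum principle inside the corresponding ellipse in the $x$-plane, give $\delta\le Cm\|L\|_1$.

Consider $L(e^{\sigma+i\theta})$ on the rectangle $|\sigma|\le\pi/2$, $0\le\theta\le2\pi$. Since $\kappa\ge9$, both $J(\zeta)$ and $J(1/\zeta)$ are at most $1+10/\kappa$ there. So $|L|\le H':=2He^{10m/\kappa}$ throughout, and $|L|\le\delta$ on the sides $\theta=0,2\pi$. The maximum principle gives
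$$\log|L|\le\log H'+\frac{\cos\sigma\,\cosh(\theta-\pi)}{\cosh\pi}\log\frac{\delta}{H'} .$$
Because $\cosh\pi<12$, on the unit circle we obtain
$$|L|\le\delta^{1/12}H'^{11/12}\le Y:=\delta e^{121m/\kappa}+2He^{-m/\kappa}.$$
Every Laurent coefficient of $L$ is thus at most $Y$ in modulus. For $s\in[1/\kappa,1]$, this gives $|A(s)-A(0)|\le mY$. For $s\in[1,\kappa]$, writing $A(s)=L(s)+B(1/s)$ gives $|A(s)-A(0)|\le(m+2)Y$. ∎

### B.2 The hard example

**Instrument.** Choose a unit vector $e$ such that $g=e^\top h$ takes four values $g_1<g_2<g_3<g_4$. Let $\mathcal X_+$ consist of one sequence with value $g_1$ and one with value $g_3$. Let $\mathcal X_-$ be its complement.

Set $w=\kappa^{\pm1}$ on $\mathcal X_\pm$. Take any strictly positive distribution $z_0$, and let $z_1\propto wz_0$. The instrument equals $z_0$ or $z_1$ with equal probability. Note that $d_H(z_0,z_1)=\Delta$.

**Fitness.** The confounder is $u=(\mu_-,\mu_+,x)$, where $\mu_\pm$ is a strictly positive distribution on $\mathcal X_\pm$ and $x\in(-1,1)$. For $j=0,1$, define $q_j=(1-p_j)\mu_-+p_j\mu_+$, where
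$$p_0=\frac{(1-\beta)(1+x)}{2(1-\beta x)},\qquad p_1=\frac{(1+\beta)(1+x)}{2(1+\beta x)}.$$
Set $r=q_0/z_0$. Direct calculation gives $\mathrm f(z_j,r)=q_j$ and, with $s=s(x)$,
$$p_0=\frac{s-1/\kappa}{\kappa-1/\kappa},\qquad1-p_1=\frac{1/s-1/\kappa}{\kappa-1/\kappa}.\tag{8}$$
The instrument shifts the mean of $g$ by
$$D_g(u):=\langle g,q_1-q_0\rangle=\frac{\beta(1-x^2)}{1-\beta^2x^2}\,\langle g,\mu_+-\mu_-\rangle .$$

**Law of the confounder.** Pick $g_0\in(g_2,g_3)$ with $g_0\ne g(a_\star)$. For a small $\vartheta>0$, there are affine families $\mu_\pm(\xi)$, $\xi\in[-1,1]$, of strictly positive distributions with $\langle g,\mu_\pm(\xi)\rangle=g_0+\vartheta\xi$.

Take $\mu_\pm=\mu_\pm(\xi_\pm)$ with $\xi_-,\xi_+\in\{\pm1,\pm\frac12\}$. This gives sixteen *segments*, each parametrized by $x$. Consider two laws of $(\xi_-,\xi_+,x)$:

- The coordinates are independent, $\xi_\pm$ are uniform, and $x$ is arcsine.
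- The triple is uniform on $(\frac12,1,-\frac12)$, $(-\frac12,-1,-\frac12)$, $(1,\frac12,\frac12)$ and $(-1,-\frac12,\frac12)$.

Both laws are invariant under the maps to $(-\xi_-,-\xi_+,x)$ and to $(\xi_+,\xi_-,-x)$. Each map negates $D_g$. The quantity $\mathbb E[D_g(1+x)\xi_+]$ is positive under the first law. Under the second it is a positive multiple of $\frac14-\frac38$, so it is negative. A mixture with positive weights therefore satisfies
$$\mathbb E[D_g]=\mathbb E[D_gx]=\mathbb E[D_g(1-x)\xi_-]=\mathbb E[D_g(1+x)\xi_+]=0.\tag{9}$$
By symmetry, it also has $\mathbb E\langle g,q\rangle=g_0$.

**Relevance.** We claim that the vectors $\langle h,\mu_+-\mu_-\rangle$ orthogonal to $e$ span $e^\perp$, as $\mu_\pm$ range over all strictly positive distributions.

Suppose $e'$ is orthogonal to all these vectors, and put $g'=e'^\top h$. On the convex set of pairs $(\mu_-,\mu_+)$, the affine function $\langle g,\mu_+-\mu_-\rangle$ takes both signs, and $\langle g',\mu_+-\mu_-\rangle$ vanishes wherever it does. Joining points of opposite sign by line segments shows that the second function is a constant $t$ times the first. So $g'-tg$ has the same mean under every $\mu_+$ and every $\mu_-$, and is constant. Nondegeneracy gives $e'=te$, which proves the claim.

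Add $d-1$ atoms with $x=0$ whose vectors span $e^\perp$. They have $D_g=0$, so (9) is unaffected. Give them small enough mass that $\mathbb E\langle g,q\rangle\neq g(a_\star)$ still holds. Now $\mathbb E[DD^\top]$ is positive definite. Let $\lambda_0$ be half its least eigenvalue.

### B.3 An inequality for all statistics of the reads

Let $\psi_0,\psi_1:\mathcal X^m\to\mathbb R$ be bounded. Define
$$P_j(u)=\mathbb E[\psi_j(a_{1:m})\mid u,z=z_j],\qquad \ell=\mathbb E|P_0-P_1|,\qquad\|\psi\|=\sum_{j}\mathbb E\big[|\psi_j|\,\big|\,z=z_j\big].$$

**Lemma 4.** *The inequality*
$$|\mathbb E[D_gP_1]|\le K_1\ell+K_2\|\psi\|\tag{10}$$
*holds for all $\psi_0,\psi_1$, with each of the following choices.*

| | Condition | $K_1$ | $K_2$ |
|---|---|---|---|
| (i) | none | $0$ | $2$ |
| (ii) | none | $C/\rho_m$ | $0$ |
| (iii) | $\Delta>\Delta_c$, $m$ large | $Ce^{-\eta m}\tau^{-2m}$ | $Ce^{-\eta m}$ |
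| (iv) | $\kappa\ge9$, $m$ large | $Cm^2e^{121m/\kappa}$ | $Cm^2e^{-m/\kappa}$ |

*Proof.* Case (i) follows from $|D_g|\le2$. In the other cases $K_1$ is bounded below, so we may replace $P_1$ by $P_0$ at a cost of $2\ell$. Only the sixteen segments contribute to $\mathbb E[D_gP_0]$.

On each segment,
$$P_j=\sum_{k=0}^m\bar\psi_{jk}\binom mk p_j^k(1-p_j)^{m-k},$$
where $\bar\psi_{jk}$ is the mean of $\psi_j$ given that exactly $k$ reads lie in $\mathcal X_+$. These coefficients do not depend on $x$. By (8), $P_0=A(s)$ and $P_1=B(1/s)$ for polynomials of degree at most $m$. The arcsine component gives $\|L\|_1\le C\ell$.

Under that component, $p_j$ has a density bounded below on $(0,1)$. Integrating gives $\sum_k|\bar\psi_{jk}|\le C(m+1)\|\psi\|$. For complex $s$, (8) gives $|p_0|+|1-p_0|=J(s)$ and $|p_1|+|1-p_1|=J(1/s)$. So Lemma 3 applies with $H\le Cm\|\psi\|$.

Let $X$ be the largest value of $|\partial_x^2P_0|$ over the segments. At $x=-1$, $P_0$ takes a value $P^-(\xi_-)$ that does not depend on $\xi_+$. Likewise, at $x=1$ it takes a value $P^+(\xi_+)$. Linear interpolation gives
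$$P_0=\tfrac{1-x}2P^-(\xi_-)+\tfrac{1+x}2P^+(\xi_+)+O(X),\qquad\partial_xP_0=\tfrac12\big(P^+(\xi_+)-P^-(\xi_-)\big)+O(X).$$

At $x=-1$, the derivative involves only $\bar\psi_{00}$ and $\bar\psi_{01}$, so it is affine in $\xi_+$. Hence $P^+$ is within $O(X)$ of an affine function. The same argument at $x=1$ applies to $P^-$. Thus $P_0$ is within $O(X)$ of the span of $1$, $x$, $(1-x)\xi_-$ and $(1+x)\xi_+$. By (9), $|\mathbb E[D_gP_0]|\le CX$. Lemma 3(a) now gives (ii), and Lemma 3(b) gives (iii).

For (iv), Lemma 3(c) bounds the oscillation of $P_0$ on each segment. The segments are connected through their shared endpoints, so the same bound holds on their union, up to a constant. Finally, use $\mathbb ED_g=0$. ∎

### B.4 Proof of the lower bounds

**Duality.** Suppose (10) holds. Regard $(P_0-P_1,\psi_0,\psi_1)$ as an element of a direct sum of three $L^1$ spaces. By the Hahn–Banach theorem, there are functions $f_0(u)$ and $k_j(a_{1:m})$, with $|f_0|\le K_1$ and $|k_j|\le K_2$, such that
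$$\mathbb E[D_gP_1]=\mathbb E[f_0(P_0-P_1)]+\sum_j\mathbb E[k_j\psi_j\mid z=z_j]$$
for all $\psi_0,\psi_1$. Put $f_1=f_0+D_g$. Taking first $\psi_1=0$ and then $\psi_0=0$ shows that
$$\big|\mathbb E[f_j(u)\mid z=z_j,\,a_{1:m}]\big|\le K_2\qquad(j=0,1).\tag{11}$$

**Two models.** Both models use the law of $(u,r,z)$ from Appendix B.2, and both have $y\in\{-1,1\}$. In the first, $y$ is a fair coin. In the second,
$$\mathbb E[y\mid q,u]=t\big(\langle g,q\rangle-\langle g,q_0(u)\rangle+f_0(u)\big),\qquad t=\min\Big\{\frac1{2K_1+4},\ \frac1{2K_2\sqrt n}\Big\},$$
with the convention $1/0=\infty$. This mean lies in $[-\frac12,\frac12]$ for every $q$, so both models belong to $\mathcal M$. Their effects differ by
$$\epsilon t\,|g(a_\star)-\mathbb E\langle g,q\rangle|\ge c\epsilon t.$$

In the second model, the mean of $y$ given $u$ and $z=z_j$ is $tf_j(u)$. By (11), its mean given $(z,a_{1:m})$ is at most $tK_2$ in absolute value. The $\chi^2$ divergence of the second observed law from the first is therefore at most $t^2K_2^2\le1/(4n)$. By Pinsker's inequality, the $n$-patient laws are within total variation $1/\sqrt8$. Le Cam's two-point bound gives
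$$R_{n,m}\ge c\,\epsilon\min\Big\{1,\ \frac1{K_1},\ \frac1{K_2\sqrt n}\Big\}.\tag{12}$$

**The four cases.** In case (ii) of Lemma 4, $K_2=0$. So in both models $y$ is a fair coin independent of $(z,a_{1:m})$. The observed laws coincide, and $W_m\ge c\epsilon\rho_m$. This completes Theorem 1.

Cases (i) and (ii) in (12) give $R_{n,m}\ge c\epsilon(n^{-1/2}+\rho_m)$ for every $\Delta$. This completes Theorem 2(1) and shows that $c_{\rm est}\ge c_{\rm id}$.

Now take $m=\lceil c'\log n\rceil$ with $c'>0$. In case (iii), (12) gives $\sqrt nR_{n,m}\to\infty$ whenever $c'(2\log(1/\tau)-\eta)<1/2$. Hence
$$c_{\rm est}\ge\frac1{4\log(1/\tau)-2\eta}>c_{\rm id}.$$
In case (iv), $\sqrt nR_{n,m}\to\infty$ whenever $121c'/\kappa<1/2$. Hence $c_{\rm est}\ge\kappa/242$.

**Positivity.** Let $\mathcal X$ be finite, and fix $n$ and $m$. Approximate the two-point law of $z$ weakly by laws with everywhere positive densities. Move the two atoms slightly toward each other before smoothing, so that $\mathbb P(d_H(z,z')\le\Delta)\to1$. Keep all other mechanisms unchanged in both models.

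The conditional law of $(a_{1:m},y)$ is continuous in $z$. So the two effects, the matrix $\mathbb E[DD^\top]$, and the total variation between the two $n$-patient laws all converge to their original values. By the choice of $\lambda_0$, Assumption 1 eventually holds. Thus (12) also holds over the subclass with positive densities. ∎
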